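\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_\nu}
\newcommand{\DG}{\Delta_\Gamma}
\newcommand{\nG}{\nabla_\Gamma}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\gin}{\gamma_{\rm in}}
\newcommand{\gout}{\gamma_{\rm out}}
\newcommand{\thn}{\theta_\nu}
\newcommand{\tri}[1]{|\!|\!|#1|\!|\!|}
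\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Identification from boundary data for\\ the Cahn--Hilliard system with convection\\
and dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper asks what the order parameter on the wall reveals about the pure (nonviscous)
Cahn--Hilliard system with convection and dynamic boundary conditions, when the wall is
excited by a small external field. The potentials are real analytic on an open interval, the
second derivative of the bulk potential tends to $+\infty$ at its right end, and solutions
are continuous with values in this interval. Suppose that the excited and the observed parts
of the wall are neighborhoods of its two faces, as seen from a point outside its convex hull.
In the first part, we prove that the responses to all small fields determine the
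time-dependent fluid velocity, the order parameter in the whole container, and the
derivatives of both potentials up to a common constant. If the portion of the wall lying in a
slab is excited and observed, the same holds within the slab. In the second part, we construct
one smooth field whose response alone determines all of these quantities, provided that the
velocity is of Gevrey order less than four in time. At order four, no single field determines
the velocity.
\end{abstract}

\section{Introduction}

Gilardi and Sprekels \cite{GS} investigated the longtime behavior and the velocity control of
the pure Cahn--Hilliard system with convection,
\begin{equation}\label{bulk}
 \dt\rho+\nabla\rho\cdot u-\Delta\mu=0\quad\hbox{and}\quad
 -\Delta\rho+f'(\rho)=\mu\quad\hbox{in }Q:=\Omega\times(0,T).
\end{equation}
Here $\rho$ is the order parameter and $\mu$ the chemical potential of a binary mixture that
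fills a container $\Omega\subset\R^3$. The velocity $u$ is solenoidal and tangential to the
wall $\Gamma:=\partial\Omega$. The standard smooth choices for the potential $f$ are
\begin{align}
 f_{reg}(r)&:=\tfrac14(r^2-1)^2,\quad r\in\R,\label{reg}\\
 f_{log}(r)&:=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2,\quad r\in(-1,1).\label{log}
\end{align}
On $\Sigma:=\Gamma\times(0,T)$, the traces $\rho_\Gamma$ and $\mu_\Gamma$ obey dynamic
boundary conditions of the type introduced in \cite{GMS},
\begin{equation}\label{wall}
 \dt\rho_\Gamma+\dn\mu-\DG\mu_\Gamma=0\quad\hbox{and}\quad
 \dn\rho-\DG\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma+h,
\end{equation}
where $f_\Gamma$ is a second potential, and $h=0$ in \cite{GS}. Well-posedness goes back to
\cite{CGS1}, and the control problem for the viscous system to \cite{CGS2}. See \cite{KPSY}
for recent results on the longtime dynamics of convective bulk--surface systems.

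The velocity does not occur in \eqref{wall}: the wall undergoes its own phase separation and
feels the flow only through the two normal derivatives. Nevertheless, the cost functional of
\cite{GS} contains terms that ask $u$ to produce a prescribed wall pattern $\rho_\Gamma$. This
suggests the converse question: \emph{can the flow be read off from the pattern on the wall?}
Without any excitation it cannot, since for $f=f_\Gamma$ a constant state solves the system
for every $u$. We therefore allow a small external field $h$ in \eqref{wall}. It changes the
preference of the wall for one of the phases and conserves the total mass. A term of this kind
serves as a boundary control in \cite{CGS3}.

In the present paper, $h$ acts on a part $\gin$ of the wall, and only $\rho_\Gamma$ is
recorded, on a part $\gout$. The velocity, both potentials and the initial state are unknown.
We work with a class of analytic potentials containing \eqref{reg} and \eqref{log}, and with
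continuous solutions that avoid the singularities of the potentials. Under a geometric
condition on $\gin$ and $\gout$, we show that the responses to all small fields determine all
of the unknowns, up to a trivial ambiguity in the potentials (Theorem~\ref{many}). The
velocity need only be continuous in time with values in $L^3$. If $\Omega$ is strictly
convex, either one of the two parts may be arbitrarily small when the other is $\Gamma$. We
then show that a single, universal field $h$ suffices for velocities of Gevrey order
$\sigma<4$ in time (Theorem~\ref{one}). Thus one scalar function of three variables
determines a vector field that depends on four. The order $4$ is sharp (Theorem~\ref{sharp}).

Concerning inverse boundary value problems, time-dependent coefficients and nonlinear terms in
second-order parabolic equations have been recovered from Dirichlet-to-Neumann maps in, e.g.,
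\cite{Is,ChK,CaK}; the last paper treats time-dependent convection. The linearization
technique that we use is Isakov's \cite{Is}, and our geometric condition is that of Kenig,
Sj\"ostrand and Uhlmann \cite{KSU}. For fourth-order operators, the closest result known to
us is \cite{KLU}, where a first-order perturbation of the stationary biharmonic operator is
determined by varying two boundary values and recording the two remaining ones. We also
mention \cite{MPS} for a fourth-order nonlinear Schr\"odinger equation, \cite{IY} for source
and continuation problems for fourth-order parabolic equations, and \cite{BEH} for the
identification of Cahn--Hilliard parameters from observations in the bulk.

Concerning single measurements, inputs that encode infinitely many experiments were used in
\cite{CY,KLLY,Ki}, and we borrow this idea. Those papers deal with linear diffusion equations
of second order whose coefficients do not depend on time; in \cite{Ki}, a steady velocity is
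found together with the initial state. For the wave equation, a time-dependent potential was
recovered from one measurement in \cite{FK}. We are not aware of an earlier identification
result for \eqref{bulk}, \eqref{wall}, even with steady velocities and infinitely many
measurements.

The main difficulty is that we have one input and one output for an equation of fourth order,
so that our special solutions must satisfy a homogeneous dynamic boundary condition on the
whole wall. We overcome it by showing that the sharp exponentially weighted estimate of
Barbatis and Davies \cite{BD} for $\dt+\Delta^2$ survives the dynamic boundary conditions. At
the complex frequency where this estimate is attained, the group velocity is real. This yields
wave packets that are emitted by the wall and cross the container along straight lines.

Section~\ref{Stat} contains the assumptions, the results and two preliminary lemmas. The wave
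packets are constructed in Section~\ref{Pack}. Theorem~\ref{many} is proved in
Section~\ref{Iden}, and Theorems~\ref{one} and~\ref{sharp} in Section~\ref{Sing}.

\section{Statement of the problem and results}\label{Stat}

Let $T>0$, and let $\Omega\subset\R^3$ be a bounded domain of class $C^\infty$ with outward
unit normal $\nu$. As in \cite{GS}, we set
\begin{gather*}
 \cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
 \cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
 \cW:=\cV\cap(H^2(\Omega)\times H^2(\Gamma)).
\end{gather*}
A continuous function on $\Ob$ is identified with the pair of its restrictions to $\Omega$ and
$\Gamma$, so that $\cW\subset C(\Ob)\subset\cH\subset\cW^*$. Pairs are multiplied
componentwise. We write $\|\cdot\|$ and $(\cdot,\cdot)_\cH$ for the norm and the inner product
of $\cH$, $\langle\cdot,\cdot\rangle$ for the pairing of $\cW^*$ and $\cW$, and $\|\cdot\|_p$
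for $L^p$ norms. Pairings of complex-valued functions are bilinear. The operator
\[
 \A v:=(-\Delta v,\ \dn v-\DG v_\Gamma),\qquad\hbox{for which}\quad
 (\A v,v)_\cH=\int_\Omega|\nabla v|^2+\int_\Gamma|\nG v_\Gamma|^2,
\]
is nonnegative and selfadjoint in $\cH$ with domain $\cW$, and its graph norm is equivalent to
the norm of $\cW$ (see \cite[Lem.~3.1]{CGS1}). It extends by duality to a bounded operator
from $\cH$ to $\cW^*$.

We fix an open interval $I\subseteq\R$. A \emph{configuration} is a quadruple
$(u,f,f_\Gamma,\rho_0)$ such that $\rho_0\in C(\Ob)$ and
\begin{align}
 &u\in\cU:=\{u\in C([0,T];L^3(\Omega)^3):\ \dive u=0\hbox{ in }Q,\
   u\cdot\nu=0\hbox{ on }\Sigma\},\label{hpu}\\
 &f,f_\Gamma\hbox{ are real analytic on $I$, and }
   f''(r)\to+\infty\hbox{ as }r\nearrow\sup I.\label{hpf}
\end{align}
Both \eqref{reg} and \eqref{log} satisfy \eqref{hpf}. For $\sigma\ge1$, we denote by
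$\cU^\sigma$ the set of $u\in\cU$ that are of Gevrey order $\sigma$ in time, that is, for some
$M>0$,
\[
 \|\dt^ju(t)\|_3\le M^{j+1}j!^\sigma\quad\hbox{for all $j\ge0$ and $t\in[0,T]$}.
\]
We put $F^{(j)}(\rho):=(f^{(j)}(\rho),f_\Gamma^{(j)}(\rho_\Gamma))$ and
$\langle\B(t)\rho,v\rangle:=-\int_\Omega\rho\,u(t)\cdot\nabla v$. By \eqref{hpu}, $\B(t)$ is
skew-symmetric on $\cW$. Eliminating $\mu$ from \eqref{bulk} and \eqref{wall}, we call $\rho$ a
\emph{solution} with field $h\in L^\infty(\Sigma)$ if
\begin{gather}
 \rho\in C(\overline Q)\cap H^1(0,T;\cW^*)\cap L^2(0,T;\cW),\qquad
 \rho(\overline Q)\subset I,\label{class}\\
 \dt\rho+\A^2\rho+\B\rho+\A F'(\rho)=\A(0,h),\qquad\rho(0)=\rho_0.\label{state}
\end{gather}
There is at most one solution (Lemma~\ref{pert}). We denote it by $\rho^h$ when it exists.

Next, we fix relatively open sets $\gin,\gout\subseteq\Gamma$ and an open set
$\Lambda\subseteq\R^3$ that satisfy one of the following conditions.
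\begin{itemize}
\item[(A)] $\Lambda=\R^3$, and there is a point $x_0$ outside the convex hull of $\Ob$ such
that one of the sets $\gin,\gout$ contains $\{x\in\Gamma:(x-x_0)\cdot\nu\le0\}$ and the other
contains $\{x\in\Gamma:(x-x_0)\cdot\nu\ge0\}$.
\item[(B)] $\Lambda=\{x:\ l_1<e\cdot x<l_2\}$, with a unit vector $e$, is a slab that meets
$\Omega$, and $\Gamma\cap\Lambda\subseteq\gin\cap\gout$.
\end{itemize}
For two configurations, marked by the indices $1$ and $2$, the conclusion we aim at is
\begin{equation}\label{concl}
\begin{gathered}
 u_1=u_2\quad\hbox{and}\quad\rho_1^h=\rho_2^h\quad\hbox{in }(\Omega\cap\Lambda)\times[0,T],\\
 f_1'-f_2'=f_{\Gamma,1}'-f_{\Gamma,2}'=\mu_0\quad\hbox{on $I$, for some constant $\mu_0$}.
\end{gathered}
\end{equation}
The constant $\mu_0$ cannot be detected, since it only shifts the chemical potential.

\begin{theorem}\label{many}
Assume {\rm(A)} or {\rm(B)}, and consider two configurations that admit solutions for $h=0$.
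Suppose that
\begin{equation}\label{data}
 \rho_1^h=\rho_2^h\quad\hbox{on }\gout\times(0,T)
\end{equation}
for all $h\in C_c^\infty(\gin\times(0,T))$ with $\|h\|_\infty$ sufficiently small. Then
\eqref{concl} holds for all such $h$, and in particular for $h=0$.
\end{theorem}

\begin{theorem}\label{one}
Assume {\rm(A)} or {\rm(B)}, and let $m\in\mathbb N$ and $\delta>0$. There is a field
$h\in C^\infty(\overline\Sigma)$, vanishing outside $\gin\times(0,T)$ and satisfying
$\|h\|_{C^m}\le\delta$, with the following property. Consider any two configurations that
admit solutions for this $h$, and whose velocities belong to $\cU^\sigma$ for some
$\sigma<4$. Then \eqref{data} implies \eqref{concl}.
\end{theorem}

\begin{theorem}\label{sharp}
Let $h\in L^\infty(\Sigma)$ be arbitrary, and let $\rho$ be the solution for a configuration
$(0,f,f_\Gamma,\rho_0)$. For every nonempty open set $Q'\subseteq Q$ there is a nonzero
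$u\in\cU^4\cap C_c^\infty(Q')^3$ such that $\rho$ is also the solution for
$(u,f,f_\Gamma,\rho_0)$, with the same field $h$.
\end{theorem}

\begin{remark}
Condition (A) holds in every $\Omega$ if $\gin=\gout=\Gamma$. If $\Omega$ is strictly convex,
the first set in (A) shrinks to a prescribed point of $\Gamma$ as $x_0$ approaches it. Hence
it suffices to excite the whole wall and observe an arbitrary open patch, or conversely. In
every $\Omega$, condition (B) holds with $\gin=\gout$ an arbitrarily small cap around a point
of $\Gamma$ farthest from the origin. Such a cap thus determines the potentials. We do not
claim that it determines the flow outside the slab, and we prove no stability estimate.
\end{remark}

\begin{remark}
The solutions of \cite[Thm.~4.1]{GS} satisfy \eqref{class}--\eqref{state} with $h=0$, and
existence persists under small changes of $h$ by Lemma~\ref{pert}. If $f=f_\Gamma=f_{reg}$ and
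$\rho_0\in\cW$, a solution exists for every $u\in\cU$ and every smooth $h$. Indeed, the
Galerkin method and the usual energy estimate give a weak solution in $L^\infty(0,T;\cV)$.
Then $\B\rho+\A F'(\rho)\in L^\infty(0,T;\cW^*)$, and continuity follows from \eqref{semi}
below. For $f_{log}$, condition \eqref{class} means that we only consider solutions that are
separated from $\pm1$.
\end{remark}

In the proofs, $c$ denotes positive constants that may vary from place to place, but never
depend on the parameters $\kappa$ and $n$ introduced below. For $u\in\cU$ and
$q\in L^\infty(Q)\times L^\infty(\Sigma)$, we use the operators
\[
 L\xi:=\dt\xi+\A^2\xi+\B\xi+\A(q\xi)\quad\hbox{and}\quad L^*p:=-\dt p+\A^2p-\B p+q\A p .
\]

\begin{lemma}\label{lin}
For $g^*\in L^2(0,T;\cW^*)$, the problems $L\xi=g^*$, $\xi(0)=0$, and $L^*p=g^*$, $p(T)=0$,
are uniquely solvable in $H^1(0,T;\cW^*)\cap L^2(0,T;\cW)$. If $g^*\in L^\infty(0,T;\cW^*)$,
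then $\xi\in C(\overline Q)$ and $\|\xi\|_\infty\le c\|g^*\|_{L^\infty(0,T;\cW^*)}$.
\end{lemma}

\begin{proof}
The spatial parts of both operators satisfy a G\aa rding inequality on $\cW$, so that the
first assertion is Lions' theorem. By the spectral theorem, $e^{-\lambda t\A^2}$ maps $\cW^*$
into $\cV$ and $\cW$ with norms at most $ct^{-3/4}$ and $ct^{-1}$, respectively. Agmon's
inequality $\|v\|_\infty^2\le c\|v\|_\cV\|v\|_\cW$ gives
\begin{equation}\label{semi}
 \|e^{-\lambda t\A^2}\|_{\cW^*\to C(\Ob)}\le c\,t^{-7/8}\quad\hbox{for }0<t\le T,
\end{equation}
locally uniformly in the half-plane $\operatorname{Re}\lambda>0$. The map
$\xi\mapsto\B\xi+\A(q\xi)$ is bounded from $C(\Ob)$ to $\cW^*$. Thus Duhamel's formula is a
Volterra equation with an integrable kernel, which has a unique solution in $C(\overline Q)$
obeying the stated bound. By the linear theory for $\dt+\A^2$, this is the variational
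solution.
\end{proof}

Given a solution $\rho^h$ and $g\in L^\infty(\Sigma)$, the \emph{linear response} to $g$ is
the solution of
\[
 L\xi=\A(0,g),\quad\xi(0)=0,\qquad\hbox{with }q=F''(\rho^h).
\]

\begin{lemma}\label{pert}
Solutions are unique. If $\rho^h$ exists and $\|g\|_\infty$ is small enough, then $\rho^{h+g}$
exists, and the linear response $\xi$ to $g$ satisfies
\[
 \|\xi\|_\infty\le c\|g\|_\infty\quad\hbox{and}\quad
 \|\rho^{h+g}-\rho^h-\xi\|_\infty\le c\|g\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
The difference of two solutions solves $L\xi=0$ with some bounded $q$, which gives
uniqueness. The equation for $y=\rho^{h+g}-\rho^h$ reads
\[
 Ly=\A(0,g)-\A\bigl(F'(\rho^h+y)-F'(\rho^h)-F''(\rho^h)y\bigr).
\]
By Lemma~\ref{lin}, the contraction principle applies in a ball of $C(\overline Q)$ of radius
$c\|g\|_\infty$, and the last term contributes $O(\|g\|_\infty^2)$.
\end{proof}

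\section{Wave packets}\label{Pack}

For a unit vector $\theta$, we put $\thn:=\theta\cdot\nu$ and
$\theta_\Gamma:=\theta-\thn\nu$ on $\Gamma$. An oriented line $\ell$ with direction $\theta$
is \emph{admissible} if it meets $\Omega$, if $\ell\cap\Ob\subset\Lambda$, and if every point
of $\ell\cap\Gamma$ either lies in $\gin$ and has $\thn<0$, or lies in $\gout$ and has
$\thn>0$. The admissible lines form an open set. On it, the integral of a function of
$C(\Ob)$ over $\ell\cap\Omega$ depends continuously on $\ell$. The next lemma is classical in
tomography (cf.\ \cite{HSSW}), and we include its short proof.

\begin{lemma}\label{geo}
Almost every point of $\Omega\cap\Lambda$ lies on an admissible line. If $\psi\in C(\Ob)$ has
zero integral over $\ell\cap\Omega$ for all admissible $\ell$, then $\psi=0$ in
$\Omega\cap\Lambda$.
\end{lemma}

\begin{proof}
We extend $\psi$ by zero. In case (B), fix $\theta\perp e$. By Sard's theorem, almost every
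line with direction $\theta$ is transversal to $\Gamma$. Those among them that lie in
$\Lambda$ and meet $\Omega$ are admissible. This gives the first claim, and shows that the
Fourier transform of $\psi1_\Lambda$ vanishes on $\theta^\perp$. These planes cover $\R^3$.

In case (A), choose coordinates $x=(x',x_3)$ with $x_0=0$ and $\Ob\subset\{x_3>0\}$. By
compactness, (A) remains true with $(y,0)$ in place of $x_0$, for small $y\in\R^2$. By Sard's
theorem, almost every line through $(y,0)$ that meets $\Omega$ is admissible when suitably
oriented. This gives the first claim, and $\int_0^\infty\psi(y+sv,s)\,ds=0$ for a.e.\
$v\in\R^2$. We multiply by a monomial $v^\alpha$ and integrate in $v$, obtaining
\[
 \int_\Omega\psi(x)\,(x'-y)^\alpha\,x_3^{-|\alpha|-2}\,dx=0 .
\]
Differentiation in $y$ shows that $\psi x_3^{-2}$ is orthogonal to all polynomials in $x'/x_3$
and $1/x_3$. These are dense in $C(\Ob)$.
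\end{proof}

We turn to the weighted estimate. For $\kappa\ge1$ and real $v\in\cW$, we set
\begin{gather*}
 \A_\pm v:=e^{\pm\kappa\theta\cdot x}\A(e^{\mp\kappa\theta\cdot x}v),\\
 \tri v^2:=\|\A v-3\kappa^2v\|^2+\kappa^3\|v\|^2
   +\int_\Gamma\thn^2\bigl(\kappa^4v^2+\kappa^2|\nG v|^2\bigr).
\end{gather*}

\begin{lemma}\label{weight}
It holds that
\begin{gather}
 \kappa^{3/2}\|v\|+\kappa^{1/2}\|v\|_\cV+\kappa^{-1/2}\bigl(\|v\|_\cW+\|\A_\pm v\|\bigr)
  +\|\thn(\A_\pm v)_\Gamma\|_{L^2(\Gamma)}\le c\,\tri v,\label{norms}\\
 (\A_+v,\A_-v)_\cH+8\kappa^4\|v\|^2\ge\tfrac14\tri v^2-c\kappa^3\|v\|^2 .\label{gard}
\end{gather}
\end{lemma}

\begin{proof}
Let $P:=\A v-3\kappa^2v$. Since $|\theta_\Gamma|^2=1-\thn^2$, a direct computation gives
$\A_\pm v=\mathcal Sv\pm\mathcal Rv$, where
\begin{align*}
 \mathcal Sv&=P+2\kappa^2v+\kappa^2(0,\thn^2v),\\
 \mathcal Rv&=\kappa\bigl(2\theta\cdot\nabla v,\
   2\theta_\Gamma\cdot\nG v+(\dive_\Gamma\theta_\Gamma-\thn)v\bigr).
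\end{align*}
These formulas and the identity $(\A v,v)_\cH=(P,v)_\cH+3\kappa^2\|v\|^2$ imply
\eqref{norms}. They also yield
\begin{align*}
 \|\mathcal Sv\|^2&=\|P\|^2+4\kappa^2(\A v,v)_\cH-8\kappa^4\|v\|^2
   +\int_\Gamma\bigl(2\kappa^2\thn^2vP_\Gamma+\kappa^4(4\thn^2+\thn^4)v^2\bigr),\\
 \|\mathcal Rv\|^2&\le4\kappa^2(\A v,v)_\cH-4\kappa^2\int_\Gamma\thn^2|\nG v|^2
   +c\kappa^2\|v\|_\cV\|v\| .
\end{align*}
We subtract, and use $2\kappa^2\thn^2vP_\Gamma\ge-\frac12P_\Gamma^2-2\kappa^4\thn^4v^2$ and
$\thn^2\le1$. The left-hand side of \eqref{gard} is then at least
\[
 \tfrac12\|P\|^2+\int_\Gamma\thn^2\bigl(3\kappa^4v^2+4\kappa^2|\nG v|^2\bigr)
 -c\kappa^2\|v\|_\cV\|v\| .
\]
By \eqref{norms}, $c\kappa^2\|v\|_\cV\|v\|\le\frac14\tri v^2+c\kappa^3\|v\|^2$, and
\eqref{gard} follows.
\end{proof}

We now fix a countable dense set of admissible lines. A \emph{beam} consists of a line $\ell$
of this set, a rational time $t_0\in(0,T)$, and a rational $r_0>0$ such that all translates of
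$\ell$ at distance at most $r_0$ are admissible. Its \emph{tube} is
$\{x:\dist(x,\ell)<r_0\}$. There are countably many beams. Since admissibility is an open
condition,
\begin{equation}\label{three}
 \hbox{each point of an admissible line lies in three tubes with independent directions.}
\end{equation}
Choose $R$ with $\Ob\subset\{|x|<R\}$, and put $S:=(2R+1)/32$ and $C_0:=R+8S$. Fix a real
function $\chi\not\equiv0$ of Gevrey order $2$ with support in $[0,1]$. Given a beam with
direction $\theta$, fix a smooth function $b$ that is positive in the tube, vanishes
elsewhere, and satisfies $\theta\cdot\nabla b=0$. For large $\kappa$, we work on the time
window $W_\kappa:=[t_0,t_0+S\kappa^{-3}]$, and we set
\begin{gather*}
 s:=\kappa^3(t-t_0)\in[0,S],\qquad \varphi:=\kappa(\theta\cdot x-8s),\qquad
 z:=1+\mathrm i\sqrt3,\\
 a(x,s):=b(x)\,\chi(32s-\theta\cdot x-R).
\end{gather*}
Then $z^3=-8$, and $|e^{z\varphi}|=e^\varphi$ with $|\varphi|\le C_0\kappa$. On $\Ob$, the
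amplitude $a$ vanishes for $s$ near $0$ and near $S$, and
\begin{equation}\label{transp}
 \partial_sa+32\,\theta\cdot\nabla a=0,\qquad
 \int_0^Sa^2\,ds=\tfrac1{32}\|\chi\|_2^2\,b^2 .
\end{equation}
The set $\Gamma\cap\supp b$ is the union of two disjoint compact sets $\Gamma_-\subset\gin$
and $\Gamma_+\subset\gout$, with $\pm\thn\ge c>0$ on $\Gamma_\pm$. On $\Gamma$, we put
\[
 a_\pm:=\frac{2(1-\thn^2)}{2-\thn^2}\,a\,1_{\Gamma_\pm}.
\]

\begin{proposition}\label{packet}
For every beam and all large $\kappa$, there are a real function $g_\kappa$ and a complex
function $k_\kappa$, smooth on $\overline\Sigma$ and supported in $\gin\times W_\kappa$ and
$\gout\times W_\kappa$, respectively, with the following properties. The function $g_\kappa$
is of Gevrey order $2$ in time with values in $C(\Gamma)$, and
\begin{equation}\label{size}
 \|g_\kappa\|_{C^j}+\|k_\kappa\|_{C^j}\le c_j\,\kappa^{4j+4}e^{C_0\kappa}\quad\hbox{for }j\ge0.
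\end{equation}
For every $u\in\cU$ and every bounded $q$, the solutions of
\[
 L\xi=\A(0,g_\kappa),\quad\xi(t_0)=0,\qquad\hbox{and}\qquad
 L^*p=(0,k_\kappa),\quad p(t_0+S\kappa^{-3})=0,
\]
regarded as functions of $s$, satisfy, as $\kappa\to\infty$,
\begin{align}
 e^{z\varphi}\xi&\to(a,a_-)&&\hbox{weakly in }L^2(0,S;\cH),\label{cxi}\\
 \kappa^{-2}e^{-z\varphi}\A p&\to-z^2(a,a_+)&&\hbox{strongly in }L^2(0,S;\cH),\label{cp}\\
 \kappa^{-2}e^{-z\varphi}\nabla p&\to0&&\hbox{strongly in }L^2(0,S;L^6(\Omega)^3).\label{cgp}
\end{align}
\end{proposition}

\begin{proof}
We treat $L$ together with $\widetilde L:=\dt+\A^2-\B+q\A$, which is the form that $L^*$ takes
after time reversal.

\step{Approximate solution}
Let $d:=\dist(\cdot,\Gamma)$, and extend $\thn$ to a collar of $\Gamma$, constant along the
normals. Choose $\eta_\pm\in C^\infty(\Ob)$ equal to $1$ near $\Gamma_\pm$, with disjoint
supports in the collar on which $\pm\thn\ge c>0$. We set
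\begin{gather*}
 \beta_+:=2\thn,\qquad\beta_-:=\thn-\mathrm i\sqrt{2-\thn^2},\\
 \Xi:=e^{-z\varphi}a\,\bigl(1-\eta_+e^{-z\kappa\beta_+d}
   +\omega\,\eta_-e^{-z\kappa\beta_-d}\bigr),
\end{gather*}
where $\omega:=-\thn^2/(2-\thn^2)$ in the case of $L$, and $\omega:=\thn^2/(2-\thn^2)$ in the
case of $\widetilde L$. Both corrections are boundary layers, because
$\operatorname{Re}(z\beta_+)=2\thn\ge c$ on $\supp\eta_+$, and
$\operatorname{Re}(z\beta_-)\ge\sqrt3-1$. The definition of $\A$ gives
\begin{equation}\label{resid}
 \dt\Xi+\A^2\Xi=\bigl((\dt+\Delta^2)\Xi,\,J_2\bigr)+\A(0,J_1),
\end{equation}
with the boundary terms
\[
 J_1:=\dn\Xi-\DG\Xi+\Delta\Xi\quad\hbox{and}\quad
 J_2:=\dt\Xi-\dn\Delta\Xi+\DG\Delta\Xi ,
\]
which are supported in $\Gamma_-\cup\Gamma_+$.

\step{Residual in the bulk}
Each summand of $\Xi$ has the form $A(x,s)e^{-z\kappa(\psi(x)-8s)}$, where $A$ is smooth and
independent of $\kappa$. Since $z^4=-8z$, the operator $\dt+\Delta^2$ changes its amplitude
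into
\[
 8z\kappa^4\bigl(1-(\nabla\psi\cdot\nabla\psi)^2\bigr)A+O(\kappa^3).
\]
For the first summand, $\nabla\psi=\theta$, and the coefficient of $\kappa^3$ is
$\partial_sa-4z^3\theta\cdot\nabla a=0$. For the layers, $\psi=\theta\cdot x+\beta_\pm d$, so
that
\begin{equation}\label{eik}
 \nabla\psi\cdot\nabla\psi=1-\thn^2+(\thn-\beta_\pm)^2=\pm1\quad\hbox{on }\Gamma .
\end{equation}
Hence $e^\varphi|(\dt+\Delta^2)\Xi|\le c\kappa^2+c(\kappa^4d+\kappa^3)e^{-\kappa d/c}$, and
\begin{equation}\label{resbulk}
 \|e^\varphi(\dt+\Delta^2)\Xi\|_{L^2(\Omega)}\le c\kappa^{5/2}.
\end{equation}

\step{Residual on the boundary}
By \eqref{eik}, we have $\Xi=e^{-z\varphi}aX$ and
$\Delta\Xi=e^{-z\varphi}(z^2\kappa^2aY+O(\kappa))$ on $\Gamma$. Here $X=Y=0$ on $\Gamma_+$,
while $X=1+\omega$ and $Y=1-\omega$ on $\Gamma_-$. The error is a polynomial in $\kappa$ with
smooth coefficients, so it may be differentiated tangentially. Therefore,
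\begin{align*}
 e^{z\varphi}J_1&=z^2\kappa^2a\bigl(Y-(1-\thn^2)X\bigr)+O(\kappa),\\
 e^{z\varphi}J_2&=8z\kappa^4a\bigl(X-(1-\thn^2)Y\bigr)+O(\kappa^3).
\end{align*}
Both leading terms vanish on $\Gamma_+$. On $\Gamma_-$, the two brackets equal
$\thn^2-\omega(2-\thn^2)$ and $\thn^2+\omega(2-\thn^2)$. Thus our choice of $\omega$ cancels
the leading term of $J_2$ in the case of $L$, and that of $J_1$ in the case of
$\widetilde L$. We use the remaining boundary term as the source. That is, we define $r$ by
$r(t_0)=0$ and
\[
 L(\Xi+r)=\A(0,\eta_-J_1),\qquad\hbox{respectively}\qquad
 \widetilde L(\Xi+r)=(0,\eta_-J_2).
\]
Let $g^*$ stand for $Lr$, respectively $\widetilde Lr$. By \eqref{resid}, \eqref{resbulk},
\eqref{norms}, and since $|\thn|\ge c$ on $\Gamma_\pm$, we have, for every real $v\in\cW$,
\begin{align}
 |\langle g^*,e^\varphi v\rangle|
 &\le c\bigl(\kappa^{5/2}\|v\|+\kappa^3\|\thn v\|_{L^2(\Gamma)}
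   +\kappa\|\thn(\A_-v)_\Gamma\|_{L^2(\Gamma)}\bigr)\notag\\
 &\quad+c\bigl(\|v\|_\cV+\|\A_-v\|+\kappa^2\|v\|\bigr)\ \le\ c\kappa\,\tri v.\label{rhs}
\end{align}
The second line accounts for the terms $\B\Xi$, $\A(q\Xi)$ and $q\A\Xi$.

\step{Estimate of the remainder}
The operators have real coefficients, so we may argue with the real and imaginary parts of
$r$ separately. Put $v:=e^\varphi r$, and test the equation for $r$ by $e^\varphi v$. The
principal part gives
\[
 \tfrac12\tfrac d{dt}\|v\|^2+8\kappa^4\|v\|^2+(\A_+v,\A_-v)_\cH .
\]
By \eqref{norms}, the terms containing $u$ and $q$ are bounded by
\[
 \|u\|_3\|v\|_6\bigl(\|\nabla v\|_2+\kappa\|v\|_2\bigr)+c\|v\|\,\|\A_\pm v\|
 \le c\kappa^{-1}\tri v^2 .
\]
For large $\kappa$, \eqref{gard} and \eqref{rhs} thus yield
$\frac d{dt}\|v\|^2+\frac14\tri v^2\le c\kappa^3\|v\|^2+c\kappa^2$. Since $W_\kappa$ has length
$S\kappa^{-3}$, Gronwall's lemma gives
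\[
 \sup_{W_\kappa}\|v\|^2\le c\kappa^{-1}\quad\hbox{and}\quad\int_0^S\tri v^2\,ds\le c\kappa^2 .
\]
By \eqref{norms}, the functions $e^\varphi\A r=\A_+v$ and
$e^\varphi\nabla r=\nabla v-\kappa\theta v$ are then $O(\kappa^{3/2})$ in $L^2(0,S;\cH)$ and
$L^2(0,S;L^6(\Omega)^3)$, respectively.

\step{Conclusion}
In the case of $L$, we have shown that $e^{z\varphi}(\Xi+r)\to(a,aX)=(a,a_-)$ strongly in
$L^2(0,S;\cH)$. We take $g_\kappa:=2\operatorname{Re}(\eta_-J_1)$, so that
$\xi=2\operatorname{Re}(\Xi+r)$ and
\[
 e^{z\varphi}\xi=(1+e^{2\mathrm i\sqrt3\varphi})(a,a_-)+o(1).
\]
The Riemann--Lebesgue lemma in the variable $s$ gives \eqref{cxi}.

In the case of $\widetilde L$, we have
$\kappa^{-2}e^{z\varphi}\A(\Xi+r)\to-z^2(a,aY)=-z^2(a,a_-)$ and
$\kappa^{-2}e^{z\varphi}\nabla(\Xi+r)\to0$ in the topologies of \eqref{cp} and \eqref{cgp}. We
apply this with $(-\theta,S-s)$ in place of $(\theta,s)$. The substitution preserves
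\eqref{transp}, interchanges $\Gamma_+$ and $\Gamma_-$, and turns $\varphi$ into
$-\varphi-8S\kappa$. After multiplication by the constant $e^{-8zS\kappa}$, we obtain
$k_\kappa$ and $p$ with \eqref{cp}--\eqref{cgp}. Finally, $g_\kappa$ and $k_\kappa$ are
explicit and do not involve $u$ or $q$. The bound \eqref{size} and the Gevrey regularity are
read off from the formula for $\Xi$.
\end{proof}

\section{The identification problem}\label{Iden}

We first isolate the argument that is common to Theorems~\ref{many} and~\ref{one}. Consider two
configurations, put $w:=u_1-u_2$ and $\Omega':=\Omega\cap\Lambda$, and let $\cF$ be a nonempty
set of fields for which both admit solutions. Given $h\in\cF$ and a beam, we write $\xi_i$ for
the linear response to $g_\kappa$ at $\rho_i^h$. It vanishes for $t\le t_0$. A quantity is
\emph{negligible} if it is $O(e^{-C\kappa})$ for every $C>0$.

We say that $\cF$ is \emph{rich} if, for every $h\in\cF$ and every beam, there is a sequence
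$\kappa\to\infty$ along which the following holds.
\begin{itemize}
\item[(R1)] Let $G_1,G_2$ be real analytic on $I$, and let $E\subseteq\Ob$. If
$G_1(\rho_1^{h'})-G_2(\rho_2^{h'})$ is independent of $t$ on $E\times[0,T]$ for every
$h'\in\cF$, then
\[
 \sup_{E\times W_\kappa}|G_1'(\rho_1^h)\xi_1-G_2'(\rho_2^h)\xi_2|\quad\hbox{is negligible}.
\]
\item[(R2)] If $\dive(\rho_1^{h'}w)=0$ in $\Omega'\times(0,T)$ for every $h'\in\cF$, then
\[
 \sup_{W_\kappa}\|\dive(\xi_1w)\|_{H^{-1}(\Omega')}\quad\hbox{is negligible}.
\]
\end{itemize}
In words, identities between the solutions may be linearized in the direction $g_\kappa$.

\begin{proposition}\label{core}
If $\cF$ is rich and \eqref{data} holds for all $h\in\cF$, then \eqref{concl} holds for all
$h\in\cF$.
\end{proposition}

\begin{proof}
Each step is carried out for all $h\in\cF$ before the next one, and we omit the superscript
$h$.

\step{The second derivative of the potential}
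Fix a beam and put $q_i:=F_i''(\rho_i)$. Let $L_i$ be the corresponding operators, and let $p$
be given by Proposition~\ref{packet} for $L_2^*$. We test the identity
$L_2(\xi_2-\xi_1)=(L_1-L_2)\xi_1$ by $p$ and integrate over $W_\kappa$. This gives
\[
 \int_0^S\!\!\int_\Gamma k_\kappa(\xi_2-\xi_1)\,ds
 =\int_0^S\Bigl(\bigl((q_1-q_2)\xi_1,\A p\bigr)_\cH-\int_\Omega\xi_1\,w\cdot\nabla p\Bigr)ds .
\]
The left-hand side tends to zero by \eqref{size} and (R1), applied with $E=\gout$ and
$G_1=G_2=\mathrm{id}$. We divide by $\kappa^2$ and use \eqref{cxi}--\eqref{cgp}. The convective
term tends to zero by H\"older's inequality, and so does the boundary part of the inner
product, since $a_-a_+=0$. By the uniform continuity of $q_i$ and \eqref{transp}, what remains
is
\[
 \int_\Omega\bigl(f_1''(\rho_1(t_0))-f_2''(\rho_2(t_0))\bigr)\,b^2=0 .
\]
Letting $r_0\to0$ and using density, we see that the bracket has zero integral over all
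admissible lines. By Lemma~\ref{geo} and continuity, the case $j=2$ of
\begin{equation}\label{jets}
 f_1^{(j)}(\rho_1)=f_2^{(j)}(\rho_2)\quad\hbox{on }(\Ob\cap\Lambda)\times[0,T]
\end{equation}
follows.

\step{Higher derivatives}
Assume \eqref{jets} for some $j\ge2$. We apply (R1) with $G_i=f_i^{(j)}$ and $E=\Omega'$,
multiply by $e^{z\varphi}$, and pass to the weak limit by \eqref{cxi}. Since this limit is the
same for $\xi_1$ and $\xi_2$, we obtain
\[
 \bigl(f_1^{(j+1)}(\rho_1(t_0))-f_2^{(j+1)}(\rho_2(t_0))\bigr)\,a=0
 \quad\hbox{in }\Omega'\times(0,S).
\]
The tubes cover a dense subset of $\Omega'$. Hence \eqref{jets} holds for all $j\ge2$, by
induction.

\step{The bulk potential and the state}
The set $\gout\cap\Lambda$ is not empty, and $\rho_1=\rho_2$ on it. By \eqref{jets}, $f_1''$
and $f_2''$ have the same Taylor series at some point of $I$. Thus $f_1'-f_2'$ is a constant
$\mu_0$. Suppose that $\rho_1$ and $\rho_2$ take different values $r_1<r_2$, in some order, at
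a point of $(\Ob\cap\Lambda)\times[0,T]$. By \eqref{jets} and analyticity,
\[
 f_1''(r_1+y)=f_1''(r_2+y)\quad\hbox{for }0\le y<\sup I-r_2 .
\]
If $\sup I$ is finite, the left-hand side is bounded. If $\sup I=+\infty$, then $f_1''$ is
periodic on $[r_1,+\infty)$. Both cases contradict \eqref{hpf}. Hence $\rho_1=\rho_2$ on
$(\Ob\cap\Lambda)\times[0,T]$.

\step{The velocity}
Subtraction of the two state equations now gives $\dive(\rho_1w)=0$ in $\Omega'\times(0,T)$.
For $\zeta\in C_c^\infty(\Omega')$, we infer from (R2) and \eqref{cxi} that
\[
 0=\lim\int_0^S\!\!\int_\Omega\xi_1\,w\cdot\nabla\bigl(\kappa^{-1}e^{z\varphi}a\zeta\bigr)\,ds
  =z\int_0^S\!\!\int_\Omega(w(t_0)\cdot\theta)\,a^2\zeta\,ds .
\]
So $w(t_0)\cdot\theta=0$ a.e.\ in the part of the tube that lies in $\Omega'$. By
\eqref{three} and Lemma~\ref{geo}, $w(t_0)=0$ a.e.\ in $\Omega'$ for all rational $t_0$, and
then for all times by continuity.

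\step{The boundary potential}
Let $G:=f_{\Gamma,1}'-f_{\Gamma,2}'-\mu_0$. We test the difference of the state equations by
$v\in C^\infty(\Ob)$ with support in $\Lambda$ and with $v_{|\Gamma}=0$. By the previous steps,
and since $(1,\A v)_\cH=0$, we get $\int_\Gamma G(\rho_1)\,\dn v=0$. Hence $G(\rho_1)=0$ on
$(\Gamma\cap\Lambda)\times[0,T]$.

Suppose that $G\not\equiv0$. Then its zeros are isolated, so $\rho_1$ is independent of time
on $\Gamma\cap\Lambda$. We apply (R1) with $G_1=\mathrm{id}$, $G_2=0$ and
$E=\Gamma\cap\Lambda$. Together with \eqref{cxi}, it shows that $a_-=0$ for every beam. But
$a_-\not\equiv0$ if the line of the beam enters $\Omega$ at a point where $\thn\ne-1$, and such
beams exist since admissibility is an open condition. Thus $G\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
Let $\cF$ be the set of all $h\in C_c^\infty(\gin\times(0,T))$ with $\|h\|_\infty<\delta$,
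where $\delta$ is so small that the solutions exist and satisfy \eqref{data}. If $h\in\cF$,
then $h+\varepsilon g_\kappa\in\cF$ for small $|\varepsilon|$. The time-independent function
in (R1) equals its initial value, which does not depend on the field. By Lemma~\ref{pert}, we
may differentiate the identities in (R1) and (R2) with respect to $\varepsilon$ at
$\varepsilon=0$. The quantities required to be negligible then turn out to be zero. Hence
$\cF$ is rich, and Proposition~\ref{core} applies.
\end{proof}

\section{A single experiment}\label{Sing}

We are going to construct a field $h$ for which the set $\{h\}$ is rich. It is a superposition
of the fields $g_\kappa$ with rapidly decreasing amplitudes. The response to each of them can
be separated from that to the stronger ones, because the latter can be extrapolated across the
short window $W_\kappa$. For this, we need Gevrey bounds with controlled constants. We obtain
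them from Angenent's scaling trick \cite{An} and a majorant argument for implicit functions
(cf.\ \cite{Ko}).

\begin{lemma}\label{gev}
For $\sigma\ge1$ and $M>\max\{1,1/T\}$, there is a constant $K(M,\sigma)\ge1$, which otherwise
depends only on $\Omega$ and $T$, with the following property. Let $\rho$ be a solution with
$\|\rho\|_\infty\le M$, and let $G$ be real analytic on $I$. Suppose that, for all $j\ge0$ and
$t\in[0,T]$,
\begin{gather*}
 \|\dt^ju(t)\|_3,\ \|\dt^jh(t)\|_\infty\le M^{j+1}j!^\sigma,\\
 \|f^{(j)}(\rho)\|_\infty,\ \|f_\Gamma^{(j)}(\rho)\|_\infty,\ \|G^{(j)}(\rho)\|_\infty
 \le M^{j+1}j!\,.
\end{gather*}
Then $\|\dt^jG(\rho(t))\|_\infty\le K(M,\sigma)^{j+1}j!^\sigma$ for all $j\ge0$ and
$t\in[1/M,T)$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $M,\sigma,\Omega$ and $T$. Testing \eqref{state} by
$\rho$ gives a bound in $L^2(0,T;\cW)$. Thus $\|\rho(t_*)\|_\cW\le c$ for some
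$t_*\in(0,1/(2M))$. Let $Z:=C(\Ob\times[0,T-t_*])$. For $\lambda\in(\frac12,1)$, the function
$y_\lambda(t):=\rho(t_*+\lambda t)$ belongs to $Z$ and solves $\Phi(\lambda,y_\lambda)=0$,
where
\begin{align*}
 \Phi(\lambda,y)(t):={}&y(t)-e^{-\lambda t\A^2}\rho(t_*)
 +\lambda\int_0^te^{-\lambda(t-\tau)\A^2}\Bigl[\B(t_*+\lambda\tau)y(\tau)\\
 &\hspace{35mm}+\A F'(y(\tau))-\A(0,h(t_*+\lambda\tau))\Bigr]d\tau .
\end{align*}
The second term is holomorphic in $\operatorname{Re}\lambda>0$ with values in $Z$. By
\eqref{semi}, so is the convolution with the semigroup, as an operator from
$L^\infty(0,T-t_*;\cW^*)$ to $Z$. Therefore, $\Phi$ is smooth near $(\lambda,y_\lambda)$. At
this point, Cauchy's estimates and the hypotheses give, for some $C$,
\[
 \frac{\|\partial_\lambda^iD_y^j\Phi\|}{i!\,j!}\le C^{i+j+1}\,i!^{\sigma-1}
 \quad\hbox{and}\quad\|(D_y\Phi)^{-1}\|\le C .
\]
The last bound is the Volterra estimate from the proof of Lemma~\ref{lin}. Since
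$\lambda\mapsto y_\lambda$ is continuous, it is smooth by the implicit function theorem.

Put $b_k:=\|\partial_\lambda^ky_\lambda\|_Z/k!^\sigma$. We compare the Taylor coefficients of
order $k\ge1$ in $\Phi(\lambda,y_\lambda)=0$. Since $i!\,k_1!\cdots k_j!\le k!$ whenever
$i+k_1+\dots+k_j=k$, we find
\[
 b_k\le C\sum_{(i,j)\ne(0,1)}C^{i+j+1}
 \sum_{\substack{k_1+\dots+k_j=k-i\\ k_1,\dots,k_j\ge1}}b_{k_1}\cdots b_{k_j}.
\]
Only $b_1,\dots,b_{k-1}$ occur on the right. Hence $b_k$ is at most the $k$-th Taylor
coefficient of the analytic function $Y(x)$ defined near $0$ by $Y(0)=0$ and
\[
 Y=C^2\Bigl(\frac1{(1-Cx)(1-CY)}-1-CY\Bigr).
\]
In the same way, $\|\partial_\lambda^kG(y_\lambda)\|_Z/k!^\sigma$ is at most the $k$-th
coefficient of $M/(1-MY)$, and thus at most $c^{k+1}$. Finally,
$\partial_\lambda^kG(y_\lambda)(t)=t^k(\dt^kG(\rho))(t_*+\lambda t)$, and every time in
$[1/M,T)$ has the form $t_*+\lambda t$ with $\lambda\in(\frac12,1)$ and
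$1/(2M)\le t\le T-t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
We arrange the beams in a sequence in which each of them occurs infinitely often, and write
$t_n$ for the time of the $n$-th one. Let $\sigma_n:=4-1/n$, $\kappa_0:=1$ and
$\varepsilon_0:=1$.

\step{Construction of the field}
Suppose that $h_1,\dots,h_{n-1}$ have been chosen, of Gevrey order $2$ in time, and let
$h^{(n)}$ be their sum. Choose $M_n>\max\{n,2/t_n\}$ such that
$\|\dt^jh^{(n)}\|_\infty\le M_n^{j+1}j!^2$ for all $j$, and put $K_n:=2M_nK(M_n,\sigma_n)$. For
an integer $\kappa_n>\kappa_{n-1}$, we set
\[
 \tau_n:=S\kappa_n^{-3},\qquad\varepsilon_n:=e^{-(n+C_0)\kappa_n},\qquad
 h_n:=\varepsilon_ng_{\kappa_n},
\]
where $g_{\kappa_n}$ belongs to the $n$-th beam. In view of \eqref{size}, we can take
$\kappa_n$ so large that $[t_n-\tau_n,t_n+\tau_n]\subset(t_n/2,T)$ and
\begin{gather}
 \|h_n\|_{C^{n+m}}\le e^{-(n-1/2)\kappa_n}\le2^{-n}\min\{\delta,\varepsilon_{n-1}^2\},
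 \label{ch1}\\
 K_n\bigl(2SK_n\kappa_n^{-1/n}\bigr)^{\kappa_n}\le\varepsilon_n^2 .\label{ch2}
\end{gather}
Then $h:=\sum_nh_n$ is smooth, vanishes outside $\gin\times(0,T)$, and satisfies
$\|h\|_{C^m}\le\delta$. By Proposition~\ref{core}, it remains to show that $\{h\}$ is rich for
any two configurations as in the statement.

\step{Removal of the weaker fields}
Write $\rho_i:=\rho_i^h$, let $\xi_i^n$ be the linear response to $g_{\kappa_n}$ at $\rho_i$,
and put $\delta_n:=e^{-(2n-1)\kappa_n}$. By \eqref{ch1},
\[
 \|h_n\|_\infty^2\le\delta_n\quad\hbox{and}\quad
 \|h-h^{(n)}-h_n\|_\infty\le\varepsilon_n^2\le\delta_n .
\]
By Lemma~\ref{pert}, the solution $\rho_i^{(n)}$ with field $h^{(n)}$ exists for large $n$, and
\begin{equation}\label{expand}
 \rho_i^{(n)}=\rho_i-\varepsilon_n\xi_i^n+O(\delta_n),\qquad
 |\varepsilon_n\xi_i^n|^2=O(\delta_n),\qquad\hbox{uniformly on }\overline Q .
\end{equation}
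In particular, these solutions take their values in a fixed compact subset of $I$. So, for any
given analytic $G$, Lemma~\ref{gev} applies to $\rho_i^{(n)}$ with the constants $M_n$ and
$\sigma_n$ as soon as $n$ is large. This is where $\sigma<4$ is used.

In the situation of (R1), we fix $x\in E$ and define, at this point,
\begin{align*}
 D_n&:=G_1(\rho_1^{(n)})-G_2(\rho_2^{(n)})-\bigl(G_1(\rho_1)-G_2(\rho_2)\bigr),\\
 Z_n&:=G_1'(\rho_1)\xi_1^n-G_2'(\rho_2)\xi_2^n .
\end{align*}
The bracket in $D_n$ is independent of time by assumption. In the situation of (R2), we take
$D_n:=\dive(\rho_1^{(n)}w)$ and $Z_n:=\dive(\xi_1^nw)$, with values in $H^{-1}(\Omega')$. We
write $|\cdot|$ for the norm in either case. By \eqref{expand}, Lemma~\ref{gev} and, in the
second case, Leibniz' rule,
\begin{gather}
 |D_n+\varepsilon_nZ_n|\le c\delta_n\quad\hbox{on }[0,T],\label{D1}\\
 |\dt^jD_n|\le cK_n^{j+1}j!^{\sigma_n}\quad\hbox{on $(t_n/2,T)$, for $j\ge1$},\label{D2}
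\end{gather}
with $c$ independent of $j$, $n$ and $x$.

\step{Extrapolation}
Since $Z_n=0$ for $t\le t_n$, we have $|D_n|\le c\delta_n$ on $[t_n-\tau_n,t_n]$. We
interpolate $D_n$ at the $N:=\kappa_n$ nodes $t_n-j\tau_n/N$, $0\le j<N$. On
$W_{\kappa_n}=[t_n,t_n+\tau_n]$, the moduli of the Lagrange basis polynomials add up to at most
\[
 \sum_{j=0}^{N-1}\frac{(2N)^{N-1}}{j!\,(N-1-j)!}=\frac{(4N)^{N-1}}{(N-1)!}\le(4e)^N .
\]
By \eqref{D2}, the inequality $N!\le N^N$ and \eqref{ch2}, the interpolation error on
$W_{\kappa_n}$ is at most
\[
 \frac{(2\tau_n)^N}{N!}\,cK_n^{N+1}N!^{\sigma_n}
 \le cK_n\bigl(2SK_n\kappa_n^{\sigma_n-4}\bigr)^{\kappa_n}\le c\delta_n .
\]
Hence $|D_n|\le c(4e)^{\kappa_n}\delta_n$ on $W_{\kappa_n}$, and \eqref{D1} yields
\[
 \sup_{W_{\kappa_n}}|Z_n|\le c\,(4e)^{\kappa_n}e^{-(n-1-C_0)\kappa_n}.
\]
This is negligible as $n\to\infty$. Since every beam occurs infinitely often, $\{h\}$ is rich.
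\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
In $Q$, the continuous function $\rho$ solves $\dt\rho+\Delta^2\rho=\Delta f'(\rho)$. We show
that it is locally of Gevrey order $4$ in time, whatever $h$ may be. Interior regularity of
this kind is classical (cf.\ \cite{Fr}), but a direct argument is short.

\step{Analyticity in space}
Let $P_r(x,t):=B_r(x)\times(t-r^4,t]$. If $\dt v+\Delta^2v=\Delta g$ in $P_r(x,t)$, then
\begin{equation}\label{inter}
 |\nabla v(x,t)|\le c\Bigl(r^{-1}\sup_{P_r(x,t)}|v|+r\sup_{P_r(x,t)}|g|\Bigr).
\end{equation}
Indeed, by scaling we may take $r=1$. The spatial derivatives of the fundamental solution up
to order three are integrable on $\R^3\times(0,1)$. This bounds the potential generated by $g$
together with its gradient, and the difference of $v$ and this potential solves the
homogeneous equation. Repeated application of \eqref{inter} to mollifications, together with
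the equation, shows that $\rho\in C^\infty(Q)$.

Fix a cylinder $P_{r_1}(x_1,t_1)$ with $r_1\le1$ and closure in $Q'$. On it, put
\[
 \varrho(x,t):=\min\{r_1-|x-x_1|,\,(t-t_1+r_1^4)^{1/4}\},\qquad
 N_k:=\frac1{k!}\max_{|\alpha|=k}\sup\varrho^k|\partial_x^\alpha\rho| ,
\]
and define $N_k'$ in the same way with $f'(\rho)$ in place of $\rho$. We apply \eqref{inter} to
the derivatives of order $k-1$, with $r=\varrho(x,t)/(k+1)$. As
$\varrho\ge\frac k{k+1}\varrho(x,t)$ on $P_r(x,t)$, this gives $N_k\le c(N_{k-1}+N_{k-1}')$
with $c$ independent of $k$. Choose $M$ such that $|\rho|\le M$ and
$|f^{(j+1)}(\rho)|\le M^{j+1}j!$ for all $j$. By Fa\`a di Bruno's formula, the numbers $N_k$,
$k\ge1$, are bounded by the Taylor coefficients of the analytic solution $Y(y)$ of
\[
 Y=cy\Bigl(M+Y+\frac M{1-MY}\Bigr),\qquad Y(0)=0 .
\]
Hence $|\partial_x^\alpha\rho|\le c^{|\alpha|+1}|\alpha|!$ on a smaller open cylinder $P$.

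\step{Regularity in time}
For $r,\tau\in(0,1)$ and formal power series $U=\sum U_{\alpha,k}x^\alpha t^k$, we use the norm
\[
 [U]:=\sum|U_{\alpha,k}|\,r^{|\alpha|}\tau^k\,\frac{|\alpha|!\,k!}{(|\alpha|+4k)!}\,.
\]
It is submultiplicative, because
$\binom{j+j'}j\binom{k+k'}k\le\binom{j+j'+4k+4k'}{j+4k}$. Moreover, one checks on monomials
that $[\int_0^t\partial_x^\beta U]\le\tau r^{-4}[U]$ for $|\beta|\le4$.

Take any point of $P$, let $\bar\rho$ be the value of $\rho$ there, and let $U$ be the Taylor
series of $\rho-\bar\rho$ at this point. By recursion on the powers of $t$, it is the only
formal solution of
\[
 U=U_0+\int_0^t\bigl(-\Delta^2U+\Delta f'(\bar\rho+U)\bigr),
\]
where $U_0$ is its part of degree zero in $t$. By the previous step, $[U_0]\le1/(4M)$ if $r$
is small. If $\tau$ is then chosen small, the right-hand side is a contraction of the set of
series with zero constant term and norm at most $1/(2M)$. Both choices are uniform on $P$.
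Hence $[U]\le1/(2M)$, which implies that
\[
 |\dt^k\nabla\rho|\le c\,\tau^{-k}(4k+1)!\le c^{k+1}k!^4\quad\hbox{on $P$, for all $k\ge0$}.
\]

\step{Conclusion}
Choose $\zeta\in C_c^\infty(\R^3)$ and a function $\chi_1(t)$ of Gevrey order $2$ such that
$\chi_1\zeta$ has compact support in $P$. We set
\[
 u:=\chi_1(t)\,\nabla\rho\times\nabla\zeta .
\]
If $\nabla\rho\equiv0$ in $P$, we replace $\nabla\rho$ in this formula by a nonzero constant
vector. In both cases, $\chi_1$ and $\zeta$ can be chosen so that $u\not\equiv0$. The field
$u$ is smooth and solenoidal, belongs to $\cU^4$, and satisfies $u\cdot\nabla\rho=0$. Thus
$\B\rho=0$, and $\rho$ solves \eqref{state} with the velocity $u$ as well.
\end{proof}

\end{document}
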